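\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\NTIME}{\mathrm{NTIME}}
\newcommand{\coNTIME}{\mathrm{coNTIME}}
\newcommand{\poly}{\mathrm{poly}}

\title{Unconditional Hardness of Computing Sample Compression Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove, without any complexity assumption, that the smallest size of a sample compression scheme for a concept class (given as a boolean matrix) cannot be computed in polynomial time. For every large constant $k$, deciding whether size $k$ suffices takes time $n^{\Omega(k)}$, even nondeterministically or co-nondeterministically. When $k$ is part of the input, the problem therefore lies outside both NP and coNP. The order of the exponent cannot be improved without separating P from NP. We also show that the problem is NP-hard already for $k=2$.
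\end{abstract}

\section{Introduction}

Let $X$ be a finite domain. We identify a \emph{concept} with the subset of $X$ on which it equals one, so that a \emph{concept class} $\cC$ is a family of subsets of $X$. An \emph{example} is a point with a positive or negative label, written $x^+$ or $x^-$. A \emph{sample} is a set of examples on distinct points. A subset of $X$ is \emph{consistent} with a sample if it contains all of its positive points and none of its negative points. A sample is \emph{realizable} if some concept in $\cC$ is consistent with it.

Many learning algorithms produce a hypothesis that can be rebuilt from a few of the training examples. Littlestone and Warmuth isolated this property and showed that it guarantees generalization.

\begin{definition}[Sample Compression Size~\cite{LW86,FW95}]
A \emph{sample compression scheme} of size $k$ for $\cC$ is a map $\rho$ from samples to subsets of $X$ such that every realizable sample $S$ has a subset $T$, with $|T|\le k$, for which $\rho(T)$ is consistent with $S$. The least such $k$ is denoted by $\SC(\cC)$.

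In a scheme \emph{with side information}, $\rho$ also receives a bit string $\omega$ chosen together with $T$, and we require $|T|+|\omega|\le k$. The least such $k$ is denoted by $\SC^*(\cC)$.
\end{definition}

Clearly $\SC^*(\cC)\le \SC(\cC)$. For a class of VC dimension $d$, it is known that $d/5\le\SC(\cC)\le\log_2|\cC|$~\cite{FW95} and that $\SC^*(\cC)\le 2^{O(d)}$~\cite{MY16}. The sample compression conjecture asserts that size $O(d)$ is always enough. Compression is also closely tied to the recursive teaching dimension (RTD)~\cite{DFSZ14}, although the two quantities can be quadratically far apart~\cite{HS26}.

A long line of work asks how hard it is to compute such quantities from the matrix of the class. Computing the VC dimension is LOGNP-complete~\cite{PY96}, and computing Littlestone's dimension is at least as hard~\cite{FL98}. Both are hard to approximate under the randomized Exponential Time Hypothesis (ETH)~\cite{MR17}. The non-clashing teaching dimension~\cite{KSZ19} and the threshold dimension~\cite{Man26} are NP-hard to compute. Our starting point is the note of Manurangsi~\cite{Man23}, which proves under ETH that RTD takes time $n^{\Omega(\log n)}$, and which closes by pointing to learning-theoretic quantities whose complexity is still unknown.

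Each of these results implies intractability only under an unproven assumption. At present this is unavoidable. Each of the problems, or its complement, has short certificates (a shattered set, a mistake tree, a teaching plan, and so on), so all of them are easy if P${}={}$NP.

\subsection{Our contributions}

We show that no assumption is needed for sample compression. We are not aware of any earlier work on the complexity of computing $\SC$ or $\SC^*$.

Let $k$-SC be the problem of deciding whether $\SC(\cC)\le k$, where $\cC$ is given as a boolean matrix with $n=|\cC|\cdot|X|$ entries.

\begin{theorem}\label{thm:main}
There is a constant $\gamma>0$ such that, for every sufficiently large $k$, the problem $k$-SC belongs to neither $\NTIME(n^{\gamma k})$ nor $\coNTIME(n^{\gamma k})$. Consequently,
\[
\{(\cC,k) : \SC(\cC)\le k\}\ \notin\ \mathrm{NP}\cup\mathrm{coNP},
\]
and no polynomial-time algorithm computes $\SC$. The same statements hold for $\SC^*$.
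\end{theorem}

To our knowledge, this is the first unconditional super-polynomial lower bound for computing a standard learning-theoretic quantity of an explicitly given class. It also rules out any exact characterization of the compression size by polynomially checkable witnesses, whether they certify upper bounds (as teaching plans do for RTD) or lower bounds (as shattered sets do for the VC dimension). Unconditional $n^{\Omega(k)}$ bounds on deterministic time were previously known for pebble games and consistency tests~\cite{AIK84,Ber13}. Like those bounds, ours ultimately comes from a time hierarchy theorem.

The exponent has the best order that one can currently hope to prove. A scheme of size $k$ is a table of $n^{O(k)}$ bits, and it can be checked against any one sample in time $n^{O(k)}$. If P${}={}$NP, then the two quantifiers ``there is a scheme'' and ``for all samples'' can be removed at polynomial cost, and $k$-SC is solvable in time $n^{O(k)}$.

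The same reduction gives hardness for small $k$. This contrasts with the VC dimension, Littlestone's dimension and RTD, each of which can be compared with a constant in polynomial time.

\begin{theorem}\label{thm:np}
For every $k\ge2$, the problem $k$-SC is NP-hard. The same holds for $\SC^*$.
\end{theorem}

\section{Preliminaries}

We write $[m]=\{1,\dots,m\}$. For a set $F$ of points, $F^+$ is the sample that labels all of them positively.

\subsection{Boxes in Dense Sets}

Besides Ramsey's theorem for hypergraphs, we need one extremal result. Erd\H{o}s~\cite{Erd64} proved that a $k$-uniform hypergraph with $v\ge v_0(k,K)$ vertices and at least $v^{k-1/K^{k-1}}$ edges contains a complete $k$-partite subhypergraph with classes of size $K$. Applying this to a $k$-partite hypergraph with $v=kL$ gives the following.

\begin{lemma}[\cite{Erd64}]\label{lem:box}
For all $k,K\ge2$ there is a constant $q$ with the following property. If $0<\varepsilon\le 1/2$ and $L\ge\varepsilon^{-q}$, then every subset of $[L]^k$ of density at least $\varepsilon$ contains a product $J_1\times\dots\times J_k$ with $|J_i|=K$ for all $i$.
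\end{lemma}

\subsection{Nondeterministic Time}

\begin{lemma}\label{lem:hierarchy}
The class $\NTIME(2^\ell)$ is contained in neither $\NTIME(2^{\ell/2})$ nor $\coNTIME(2^{\ell/2})$, where $\ell$ denotes the input length.
\end{lemma}

The first statement is a case of the nondeterministic time hierarchy theorem~\cite{SFM78,Zak83}. For the second, consider the language of (padded) descriptions $\xi$ of nondeterministic machines that accept $\xi$ within $2^{2|\xi|/3}$ steps. It lies in $\NTIME(2^\ell)$. A machine accepting its complement in time $O(2^{\ell/2})$ would err on its own long descriptions.

\subsection{Table Systems}

We reduce from a succinct constraint problem, which is a variant of the dependency quantified formulas of Peterson and Reif~\cite{PR79}.

\begin{definition}[Table System]
A \emph{table system} has an alphabet $\Sigma=\{0,\dots,N-1\}$ with $N\ge 2$, an address length $r\ge0$, a set of variables, and a list of constraints. An \emph{assignment} $\sigma$ gives each variable $w$ a table $\sigma_w:\Sigma^r\to\{\pm1\}$. Elements of $\Sigma^r$ are called \emph{addresses}. Constraints are of two kinds.
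\begin{itemize}
\item A \emph{gate} consists of four variables, each with a sign, and possibly a \emph{condition} $(i,\alpha)\in[r]\times\Sigma$. It applies at all addresses if it has no condition, and otherwise at the addresses $a$ with $a_i=\alpha$. Where it applies, it requires that the four signed values $\pm\sigma_w(a)$ are not all equal.
\item A \emph{link} is a tuple $(w,i,\alpha,\beta)$ with $\alpha\ne\beta$. It applies at the addresses $a$ with $a_i=\alpha$. There it requires $\sigma_w(a)=\sigma_w(a')$, where $a'$ is obtained from $a$ by changing $a_i$ to $\beta$.
\end{itemize}
A \emph{check} is a constraint together with an address at which it applies. The system is \emph{satisfiable} if some assignment satisfies all checks. It is \emph{$\varepsilon$-unsatisfiable} if there is a distribution on checks under which every assignment violates a random check with probability at least $\varepsilon$.
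\end{definition}

Put $\Delta=70$. We call a system \emph{normal} if:
\begin{itemize}
\item its variables are divided into \emph{row} and \emph{column} variables, and each gate contains two distinct variables of each kind;
\item any two variables occur together in at most one gate; and
\item each variable occurs in at least one and at most $\Delta$ constraints.
\end{itemize}

\begin{theorem}\label{thm:tables}
Fix $r\ge2$ and a language $\cL\in\NTIME(2^\ell)$. Given a string $\xi$ of length $\ell$, one can construct in time $2^{O(\ell/r)}\poly(\ell)$ a normal system of address length $r$ that is satisfiable if $\xi\in\cL$ and $1/\poly(\ell)$-unsatisfiable otherwise. The constant in $O(\ell/r)$ is absolute.

For $\cL=\mathrm{3SAT}$ and any fixed $r\ge0$, such a system can be constructed in polynomial time.
\end{theorem}

We derive this from the PCP of Ben-Sasson and Viola~\cite{BV14} in Appendix~\ref{app:tables}.

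\section{Main Reduction}

An assignment has $N^r$ entries per variable. The point of our reduction is that the size of the resulting class is a polynomial in $N$ whose degree does not depend on $r$.

\begin{theorem}\label{thm:red}
Fix $k\ge2$. Given $\varepsilon\in(0,1/2]$ and a normal system with address length $k-2$, alphabet size $N$ and $M$ constraints, one can construct in time $(MN)^{O(1)}\cdot(1/\varepsilon)^{O_k(1)}$ a class $\cC$ such that:
\begin{itemize}
\item if the system is satisfiable, then $\SC(\cC)\le k$;
\item if the system is $\varepsilon$-unsatisfiable, then $\SC^*(\cC)>k$.
\end{itemize}
The exponent of $MN$ is an absolute constant.
\end{theorem}

Both of our theorems follow quickly.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:np}]
Compose Theorems~\ref{thm:tables} and~\ref{thm:red}. For fixed $k$, the factor $(1/\varepsilon)^{O_k(1)}$ is polynomial in $\ell$. Hence there is an absolute constant $b\ge2$ such that, for each $k\ge4$, every language in $\NTIME(2^\ell)$ has a many-one reduction to $k$-SC that runs in time $O(2^{b\ell/k})$.

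Let $\gamma=1/(2b)$ and $k\ge 2b$. If $k$-SC were in $\NTIME(n^{\gamma k})$ or $\coNTIME(n^{\gamma k})$, then $\NTIME(2^\ell)$ would be contained in $\NTIME(2^{\ell/2})$ or $\coNTIME(2^{\ell/2})$, contradicting Lemma~\ref{lem:hierarchy}. A polynomial bound for the problem with $k$ in the input would give such a bound for all large $k$.

Theorem~\ref{thm:np} follows by using the last sentence of Theorem~\ref{thm:tables} instead. Since $\SC^*\le\SC$, the same reductions work for $\SC^*$.
\end{proof}

We describe the ideas behind Theorem~\ref{thm:red} informally before giving its proof.

\paragraph{Overview I: Controlling the Kept Examples.} A teaching set has to exclude the other concepts, which makes it easy to reason about. A compression scheme may use the kept examples as an arbitrary code, and this is the main obstacle to soundness. As in~\cite{Man23}, we use replication to constrain the chosen set. We split the domain into $k$ parts and make many copies of each part. Each concept occupies one copy of every part. We then show that a scheme of size $k$ must, on suitable samples, keep exactly one example from each occupied copy. The proof uses Ramsey's theorem to make the scheme order-invariant, a technique familiar from~\cite{Yao81,ALMM19}.

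\paragraph{Overview II: Variables and Gates.} Suppose that a part contains a cycle, and that the concepts there are its points and its pairs of consecutive points. If only one example may be kept, then either every positive example predicts its clockwise neighbor, or every one predicts its counterclockwise neighbor. The scheme thus commits to a bit. With two parts, we can arrange four cycles along the sides of a square. The all-positive sample on the square can be compressed only if the sides do not form a directed cycle, which is a not-all-equal constraint.

\paragraph{Overview III: Addresses.} Each of the other $r$ parts contains a copy of $\Sigma$, and a typical concept contains all of these letters. Few concepts then realize samples that display any of the $N^r$ addresses, and the scheme chooses its orientations separately for each address. We add a few concepts that are exceptional in a single part. Some of them make a square realizable only at addresses with a given letter, which gives conditional gates. Others dictate which of two letters must be kept. If the two ends of an edge dictate different letters, the orientations at two addresses become tied, which gives links.

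\subsection{Replication}

Let $\cH$ be a class on a domain $D$ that is partitioned into \emph{parts} $D_1,\dots,D_k$. The \emph{support} of a sample is the set of parts in which it has an example. A sample is \emph{full} if its support consists of all $k$ parts, and \emph{anchored} if it has a positive example in every part of its support. A \emph{transversal} is a sample with exactly one example in each part.

Let $\rho$ map samples on $D$ to subsets of $D$. We call $\rho$ a \emph{partite scheme} for $\cH$ if every anchored realizable sample $S$ has a subset $T$ with the same support such that $|T|\le k$ and $\rho(T)$ is consistent with $S$. A \emph{test} is a full, anchored, realizable sample. The map $\rho$ \emph{passes} a test $S$ if $\rho(T)$ is consistent with $S$ for some transversal $T\subseteq S$.

For $c\in\cH$ and $j\in[L]^k$, let $c_j=\bigcup_{i\in[k]}(c\cap D_i)\times\{j_i\}$. These sets form a class $\cH^{(L)}$ on $D\times[L]$. We refer to the sets $D_i\times\{t\}$ as \emph{blocks}.

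\begin{lemma}[Replication]\label{lem:rep}
For all $k\ge2$ and $s$, there is a constant $q$ such that the following holds for every $\cH$ as above, every $\varepsilon\in(0,1/2]$ and every $L\ge\varepsilon^{-q}$.
\begin{enumerate}
\item If $\cH$ has a partite scheme, then $\SC(\cH^{(L)})\le k$.
\item Suppose that there is a distribution on tests of size at most $s$ under which every map fails with probability at least $\varepsilon$. Then $\SC^*(\cH^{(L)})>k$.
\end{enumerate}
\end{lemma}

\begin{proof}
For the first item, take a sample consistent with $c_j$ and discard the blocks that contain no positive example. At most one block of each part remains, and the remaining examples project to an anchored realizable sample on $D$. Let $T$ be the subset given by the partite scheme $\rho$, and keep the corresponding examples. They meet exactly the remaining blocks. The decoder outputs a copy of $\rho(T)\cap D_i$ in each such block $D_i\times\{j_i\}$, and nothing elsewhere. This is consistent with the whole sample.

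For the second item, suppose that $\rho$ is a scheme with side information of size $k$ for $\cH^{(L)}$. For $j\in[L]^k$, identify $D$ with $\bigcup_i D_i\times\{j_i\}$. Restricting $\rho$ to this set and to the empty string gives a map $\rho_j$ on $D$. Each $\rho_j$ fails a random test with probability at least $\varepsilon$. By averaging, a single test $S$ is failed by $\rho_j$ for at least an $\varepsilon$ fraction of all $j$.

Let $K=K(k,s)$ be a constant chosen below, and let $q$ be given by Lemma~\ref{lem:box}. There is a product $J_1\times\dots\times J_k$ with sides of size $K$ throughout which $\rho_j$ fails $S$. After renaming the blocks of each part, we may assume that every $J_i$ is $[K]$.

Let $E$ be the set of points of $S$. For each $(k+1)$-subset $I$ of $[K]$, identify $E\times I$ with $E\times[k+1]$ by the increasing bijection. Color $I$ by the function
\[
(T,\omega)\ \longmapsto\ \rho(T,\omega)\cap(E\times I),
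\]
where $T$ ranges over samples on $E\times I$ and $|T|+|\omega|\le k$. The number of colors is bounded in terms of $k$ and $s$. By Ramsey's theorem, if $K$ is large enough, there are $4k$ indices whose $(k+1)$-subsets all have the same color. Call them $1,\dots,4k$ in increasing order. We obtain the following property.

\begin{quote}
$(*)$ Let $T$ be a sample on $E\times[3k]$ with $|T|+|\omega|\le k$. If $T$ uses neither of the indices $t,t+1\in[3k]$, then $\rho(T,\omega)$ gives the same label to $(x,t)$ and $(x,t+1)$, for every $x\in E$.
\end{quote}

Indeed, add either $t$ or $t+1$ to the indices used by $T$, and fill both sets up to size $k+1$ with the same indices above $3k$. The two sets have the same color. The sample $T$ occupies the same positions in both, and $t$ has the same position in the first as $t+1$ has in the second.

We now build a sample $\widehat S$. For each $i$, place the examples of $S$ from $D_i$ in the block with index $3i-1$. Add the negative examples on $(E\cap D_i)\times\{3i-2,3i\}$. If $c\in\cH$ is consistent with $S$, then $c_j$ is consistent with $\widehat S$ for $j=(2,5,\dots,3k-1)$. Let $(T,\omega)$ be a compression of $\widehat S$.

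Fix $i$, and let $x\in D_i$ be positive in $S$. Then $\rho(T,\omega)$ contains $(x,3i-1)$, but neither $(x,3i-2)$ nor $(x,3i)$. By $(*)$, the sample $T$ uses the index $3i-1$, or it uses both $3i-2$ and $3i$. This holds for all $k$ values of $i$, while $|T|+|\omega|\le k$. Therefore $\omega$ is empty, and $T$ consists of exactly one example with index $3i-1$ for each $i$. But then $\rho_j$ passes $S$, a contradiction.
\end{proof}

\subsection{Two Gadgets}

Let $\cP$ be a family of sets, and let $\tau$ map single examples to sets. We say that $\tau$ \emph{serves} $\cP$ on a set $Y$ if every sample $S$ on $Y$ that has a positive example and is consistent with a member of $\cP$ contains an example $t$ such that $\tau(t)$ is consistent with $S$.

\begin{lemma}[Cycle Gadget]\label{lem:cycle}
Let $\Gamma$ be a cycle on $m\ge3$ points, and let $\cP(\Gamma)$ consist of its singletons and its pairs of consecutive points. Suppose that $\tau$ serves $\cP(\Gamma)$ on $\Gamma$. Then, for one of the two cyclic orientations of $\Gamma$, every $\tau(x^+)\cap\Gamma$ consists of $x$ and its successor. Moreover, every $\tau(x^-)\cap\Gamma$ is a singleton.
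\end{lemma}

\begin{proof}
The members of $\cP(\Gamma)$ give $2m$ different labelings of all of $\Gamma$, and there are only $2m$ examples. Hence $t\mapsto\tau(t)\cap\Gamma$ is a bijection onto $\cP(\Gamma)$. For consecutive points $x,y$, the sample $\{x^+,y^+\}$ shows that the preimage of $\{x,y\}$ is $x^+$ or $y^+$. So the $m$ pairs are matched with their endpoints, and the only such matchings come from the two cyclic orientations. The singletons are left to the negative examples.
\end{proof}

Let $A=\Sigma\cup\{g,h\}$, where $g,h$ are new points, and let $W=\Sigma\cup\{g\}$. For $\alpha\in\Sigma$, define a map $\tau_\alpha$ by the table below, in which $e$ stands for any letter other than $\alpha$. Let $\cZ_\alpha$ be the family of the eight sets in its second row.
\[
\begin{array}{c|cccccccc}
t & h^- & \alpha^+ & e^+ & g^- & h^+ & e^- & \alpha^- & g^+\\ \hline
\tau_\alpha(t) & \{g\} & \{\alpha,g\} & W & \Sigma & \Sigma\cup\{h\} & \{\alpha,h\} & \{h\} & \{g,h\}
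\end{array}
\]

\begin{lemma}[Address Gadget]\label{lem:address}
The following statements hold.
\begin{enumerate}
\item The map $\tau_\alpha$ serves $\cZ_\alpha$ on $A$.
\item If $\beta\in\Sigma\setminus\{\alpha\}$ and $\tau$ serves $\cZ_\alpha$ on $\{\alpha,\beta,g,h\}$, then $\beta\notin\tau(\alpha^+)$.
\item There is a map $\theta$ from pairs of examples to subsets of $A$ with the following property. Let $S$ be a sample on $A$ with at least two examples, at least one of them positive. If $S$ is consistent with $\{\alpha\}$ or with a member of $\cZ_\alpha$, for some $\alpha$, then $S$ contains a pair $T$ such that $\theta(T)$ is consistent with $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Item 1.} Read the table cyclically. The examples listed above a set are exactly those that are consistent with it but not with its left neighbor. Start at a set consistent with $S$, and move left for as long as consistency is preserved. The walk stops, because every example is inconsistent with some set in the table. Where it stops, $S$ contains one of the examples listed above the current set.

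\emph{Item 2.} On each of the triangles $\{\alpha,g,h\}$ and $\{\beta,g,h\}$, the family $\cZ_\alpha$ induces all singletons and pairs. So Lemma~\ref{lem:cycle} orients both triangles. In each of them, $h$ follows $g$ exactly when $h\in\tau(g^+)$. Since $\cZ_\alpha$ is symmetric in $g$ and $h$, we may assume that $h$ follows $g$ in both. Then $\alpha\notin\tau(g^+)$ and $\beta\in\tau(h^+)$.

The sample $\{h^+,\beta^-\}$ must therefore be served by $\beta^-$, so $h\in\tau(\beta^-)$. As this set meets $\{\beta,g,h\}$ in a singleton, $g\notin\tau(\beta^-)$. Now neither $g^+$ nor $\beta^-$ serves the sample $\{\alpha^+,g^+,\beta^-\}$. Hence $\alpha^+$ does, and $\beta\notin\tau(\alpha^+)$.

\emph{Item 3.} Call an example \emph{dense} if it is $g^-$, $h^-$, or a positive letter of $\Sigma$. If both examples of $T$ are dense, let $\theta(T)$ be $A$ without the negative points of $T$. Otherwise, let $\theta(T)$ be the set of positive points of $T$.

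Suppose first that $S$ has no negative letter and at least two dense examples. Then keep two dense examples that include all negative examples of $S$.

In the remaining case, $S$ has at most one positive letter. Indeed, each of our sets that contains two letters contains all of $\Sigma$, so two positive letters would put us in the first case. None of our sets contains a letter together with both $g$ and $h$, so $S$ has at most two positive examples. Keep all of them. If there is only one, add a negative example, choosing a letter if possible. The two kept examples are not both dense, since otherwise the first case would apply. Thus $\theta(T)$ is the set of positive points of $S$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:red}}

Let $r=k-2$. We construct a class $\cH$ whose domain has $k$ parts $R,Q,A_1,\dots,A_r$, and we output $\cH^{(L)}$ for a suitable $L$. Each $A_i$ is a copy of $A$. The part $R$ contains the row variables and $Q$ contains the column variables. Both also contain \emph{fresh} points, which we introduce next.

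\paragraph{Cycles.} Each variable $w$ receives a directed cycle $\Gamma_w$. It lies in $Q$ if $w\in R$, and in $R$ if $w\in Q$. We obtain it by concatenating the following segments in any order. No fresh point is used twice.
\begin{itemize}
\item For each gate containing $w$, there is a segment $(f,x,y,f')$. Here $f,f'$ are fresh, and $x,y$ are the two variables of the gate in the part opposite to $w$. Their order is specified below.
\item For each link $(w,i,\alpha,\beta)$, there are two segments $(f,x,y,f')$ made entirely of fresh points. In the first, $x$ has the \emph{mark} $(i,\alpha)$ and $y$ has the mark $(i,\beta)$. In the second, the marks are exchanged.
\end{itemize}
By normality, the points of $\Gamma_w$ are distinct and $4\le|\Gamma_w|\le8\Delta$.

\paragraph{Cells.} A \emph{vertex} is a pair $\{w,x\}$ with $w$ a variable and $x\in\Gamma_w$. An \emph{edge} is a triple $\{w,x,y\}$ with $x,y$ consecutive on $\Gamma_w$; it joins the vertices $\{w,x\}$ and $\{w,y\}$. A \emph{square} is the set of the four variables of a gate. Vertices, edges and squares are called \emph{cells}. Note that every subset of a cell that meets both $R$ and $Q$ is again a cell.

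An assignment $\sigma$ and an address $a$ orient all the edges: we traverse $\Gamma_w$ forwards if $\sigma_w(a)=1$, and backwards otherwise. A \emph{source} of a cell $F$ is a vertex of $F$ that no edge of $F$ enters. Cells other than squares always have a source.

A gate with row variables $u,v$ and column variables $x,y$ has the boundary
\[
\{u,x\}\to\{u,y\}\to\{v,y\}\to\{v,x\}\to\{u,x\},
\]
whose edges come from $\Gamma_u,\Gamma_y,\Gamma_v,\Gamma_x$, respectively. In each of these four cycles, we order the segment of the gate along the boundary if the variable has sign $+1$, and against it otherwise. The four signed values are then all equal exactly when the square is oriented as a directed cycle. In other words,
\begin{equation}\label{eq:source}
\text{a square has a source}\iff\text{the signed values of its gate are not all equal.}
\end{equation}

If $x\in\Gamma_w$ is a marked point, we call $\{w,x\}$ a \emph{link vertex} and give it the mark of $x$. If a gate has the condition $(i,\alpha)$, we call the four vertices of its square \emph{condition vertices} and give them the mark $(i,\alpha)$. By normality, each vertex has at most one mark.

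\paragraph{Concepts.} Each concept of $\cH$ has the form $F\cup P_1\cup\dots\cup P_r$, where $F$ is a cell and $P_i\subseteq A_i$. We set $P_i=W$ unless stated otherwise. The concepts are of three types:
\begin{enumerate}
\item[(a)] $F$ is a vertex, an edge, or the square of a gate with no condition;
\item[(b)] $F$ is the square of a gate with condition $(i,\alpha)$, and $P_i=\{\alpha\}$;
\item[(c)] $F$ is a link vertex with mark $(i,\alpha)$, and $P_i$ is any member of $\cZ_\alpha$.
\end{enumerate}
There are $O(M)$ concepts and $O(M+kN)$ points.

\paragraph{Completeness.} Let $\sigma$ satisfy the system. By Lemma~\ref{lem:rep}, it is enough to give a partite scheme for $\cH$. Let $S$ be an anchored sample consistent with $c\in\cH$. We say which examples are kept, and how a consistent hypothesis is computed from them alone. The decoder can tell the three cases below apart. The kept sample is full only in Case I, and it has two positive examples in one of $R,Q$ only in Case III.

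\medskip\noindent\emph{Case I: $S$ is full.} For a vertex $p$ and $i\in[r]$, define a map $\tau_{p,i}$ on the examples of $A_i$ as follows.
\begin{itemize}
\item If $p$ is a link vertex with mark $(i,\alpha)$, then $\tau_{p,i}=\tau_\alpha$.
\item If $p$ is a condition vertex with mark $(i,\alpha)$, then $\tau_{p,i}$ maps $\alpha^+$ to $\{\alpha\}$ and all other examples to $W$.
\item Otherwise, $\tau_{p,i}$ maps every example to $W$.
\end{itemize}
Call an example $t$ of $S$ in $A_i$ \emph{good for $p$} if $\tau_{p,i}(t)$ is consistent with $S$ on $A_i$.

If $p\subseteq c$, then a good example exists. For the first kind of map, this is Lemma~\ref{lem:address}(1). For the second, $c\cap A_i$ is $W$ or $\{\alpha\}$. Any positive example other than $\alpha^+$ is then good, and if there is none, $\alpha^+$ is good. For the third, $c\cap A_i=W$ and every example is good.

Examples $t_1,\dots,t_r$, one in each $A_i$, determine an address $a$. We let $a_i$ be the point of $t_i$ if $t_i$ is a positive letter, and $a_i=0$ otherwise. Let $F$ be the set of positive points of $S$ in $R\cup Q$, which is a cell. We claim that we can choose $t_1,\dots,t_r$ and a vertex $p$ of $F$ so that all $t_i$ are good for $p$, and $p$ is a source of $F$ at the address $a$.

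If $F$ is a vertex, take $p=F$ and any good examples.

Suppose that $F$ is a square, or an edge with no link vertex. Its marked vertices, if any, all have the same mark $(i,\alpha)$. Choose a positive example in each address part, avoiding $\alpha^+$ in $A_i$ if possible. These examples are good for all vertices of $F$. If $F$ is the square of a conditional gate, then $c$ has type (b), so $a_i=\alpha$. Thus, whenever $F$ is a square, its gate applies at $a$. By~\eqref{eq:source}, $F$ has a source.

Finally, suppose that $F$ is an edge containing a link vertex, and let $i$ be the index in its mark. Then $c$ has type (a), so any examples will do outside $A_i$, and the only possible negative example in $A_i$ is $h^-$. Let $\Lambda$ be the set of positive letters of $S$ in $A_i$. In each of the following situations, one example is good for both vertices of $F$, and we then take $p$ to be the source.
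\begin{itemize}
\item If $\Lambda=\emptyset$, take $h^-$ if it belongs to $S$, and $g^+$ otherwise.
\item If $|\Lambda|=1$, take the positive letter.
\item If some letter of $\Lambda$ is not in the mark of a vertex of $F$, take that letter.
\end{itemize}
In the only remaining situation, the vertices of $F$ have the marks $(i,\alpha)$ and $(i,\beta)$ of one link, and $\Lambda=\{\alpha,\beta\}$. Since $\sigma$ satisfies this link, $F$ has the same source $p$ whether $t_i=\alpha^+$ or $t_i=\beta^+$. Take the letter that is not in the mark of $p$. This proves the claim.

We keep $t_1,\dots,t_r$, so the decoder knows $a$ and hence all the orientations. Write $p=\{u,x\}$ with $u\in R$ and $x\in Q$. If $u$ is a variable, let $x'$ be the successor of $x$ on $\Gamma_u$ in the orientation at $a$. If $x$ is a variable, let $u'$ be the successor of $u$ on $\Gamma_x$. Undefined points are omitted in what follows. Since $p$ is a source, $F\subseteq\{u,u',x,x'\}$.

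In $R$ we keep $(u')^-$ if it belongs to $S$, and $u^+$ otherwise. In $Q$ we keep $(x')^-$ if it belongs to $S$, and $x^+$ otherwise. The hypothesis is
\[
\bigl(\{u,u',x,x'\}\setminus\{\text{kept negative points}\}\bigr)\ \cup\ \tau_{p,1}(t_1)\cup\dots\cup\tau_{p,r}(t_r),
\]
which is consistent with $S$.

It remains to check that the decoder can recover $p$ from $a$ and the two examples kept in $R\cup Q$. This is clear if both are positive. If they are $u^+$ and $(x')^-$, then $x$ is the predecessor of $x'$ on $\Gamma_u$; the other mixed case is symmetric. If both are negative, then $u$ and $x$ are variables of a common gate. A fresh point lies on only one cycle and has at most one variable as a neighbor there. So if $u'$ or $x'$ is fresh, it determines $p$. Otherwise $\{u',x'\}$ is the vertex opposite to $p$ in the square, and by normality it lies in no other square.

\medskip
In the next two cases $S$ is not full. We may therefore keep two examples in one part of its support, and one example in each of the others.

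\medskip\noindent\emph{Case II: $S$ is not full, and has at most one positive example in each of $R,Q$.} Keep the positive examples in $R\cup Q$, and output exactly their points there.

Consider a part $A_i$ in the support. If $S$ is consistent with $W$ on $A_i$, or has only one example there, keep one positive example $z^+$ and output $W\cup\{z\}$. Otherwise, keep the pair given by Lemma~\ref{lem:address}(3) and apply $\theta$. The latter happens for at most one $i$, because $c$ differs from $W$ in at most one address part.

\medskip\noindent\emph{Case III: $S$ is not full, and has two positive examples $x^+,y^+$ in one of $R,Q$.} Keep both. They determine a unique maximal cell $G\supseteq\{x,y\}$. It is an edge if $x$ or $y$ is fresh, and a square otherwise. The concept $c$ has type (a) or (b), and its cell is contained in $G$.

If the other one of $R,Q$ is in the support, then $S$ has at most one negative example on $G$ there, because $S$ is anchored. Keep this example if it exists, and otherwise keep a positive example of that part. On $R\cup Q$, output $G$ without the kept negative point, if any.

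In each address part of the support, keep a positive example and output $W$, with one exception. If $G$ is the square of a gate with condition $(i,\alpha)$, we keep $\alpha^+$ in $A_i$ only when it is the sole positive example there, and in that case we output $\{\alpha\}$. The resulting hypothesis is consistent with $S$.

\paragraph{Soundness.} Suppose that the system is $\varepsilon$-unsatisfiable. We attach to each check a bounded number of tests. From an arbitrary map $\rho$ we then extract an assignment $\sigma$ that satisfies every check whose tests are all passed by $\rho$.

For an address $a$, let $a^+$ be the sample consisting of $a_i^+$ in $A_i$ for all $i$. For a variable $w$, let $\mathcal O(w,a)$ be the set of tests
\[
\{w^+\}\cup a^+\cup S',
\]
where $S'$ is a sample on $\Gamma_w$ that has a positive example and is consistent with a member of $\cP(\Gamma_w)$. These tests are realized by concepts of type (a). If $\rho$ passes all of them, then the map $t\mapsto\rho(\{w^+,t\}\cup a^+)$ serves $\cP(\Gamma_w)$ on $\Gamma_w$. Lemma~\ref{lem:cycle} gives an orientation of $\Gamma_w$, and we set $\sigma_w(a)=1$ if it is the forward one and $\sigma_w(a)=-1$ otherwise. If $\rho$ fails one of these tests, we set $\sigma_w(a)$ arbitrarily.

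\medskip\noindent\emph{Gates.} Consider a gate with square $G$, at an address $a$ where it applies. Its tests are those in $\mathcal O(w,a)$ for the four variables $w$, together with $G^+\cup a^+$. The last one is realizable because the gate applies at $a$.

If $\rho$ passes all of them, then $\rho(p^+\cup a^+)\supseteq G$ for some vertex $p$ of $G$. By the definition of $\sigma$, both edges of $G$ at $p$ leave $p$. So $p$ is a source, and the check holds by~\eqref{eq:source}.

\medskip\noindent\emph{Links.} Consider a link $(w,i,\alpha,\beta)$, with addresses $a,a'$ such that $a_i=\alpha$ and $a'_i=\beta$. Let $U=a^+\cap(a')^+$. The tests of this check are:
\begin{itemize}
\item those in $\mathcal O(w,a)$ and $\mathcal O(w,a')$;
\item for each of the four link vertices $p$ of this link, with mark $(i,\delta)$ say, the tests $p^+\cup U\cup S'$, where $S'$ is a sample on $\{\alpha,\beta,g,h\}\subseteq A_i$ that has a positive example and is consistent with a member of $\cZ_\delta$;
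\item for each of the two segments $(f,x,y,f')$ of this link, the test $\{w^+,x^+,y^+,\alpha^+,\beta^+\}\cup U$.
\end{itemize}
The last two kinds are realized by concepts of types (c) and (a), respectively.

Suppose that $\rho$ passes all of them. In the first segment, $x$ has the mark $(i,\alpha)$ and $y$ has the mark $(i,\beta)$. Lemma~\ref{lem:address}(2) gives
\[
\beta\notin\rho(\{w^+,x^+,\alpha^+\}\cup U)
\qquad\text{and}\qquad
\alpha\notin\rho(\{w^+,y^+,\beta^+\}\cup U).
\]
The test of this segment must therefore be passed by one of its other two transversals. This means that
\[
y\in\rho(\{w^+,x^+\}\cup(a')^+)
\qquad\text{or}\qquad
x\in\rho(\{w^+,y^+\}\cup a^+).
\]
Hence $\sigma_w(a')=1$ or $\sigma_w(a)=-1$, that is, $\sigma_w(a)\le\sigma_w(a')$. The second segment gives the reverse inequality, so the check holds.

\medskip
Each check has at most $B$ tests, for an absolute constant $B$, and each test has at most $s=k+8\Delta$ examples. Draw a check from the distribution that witnesses $\varepsilon$-unsatisfiability, and then draw one of its tests uniformly. Every map $\rho$ fails with probability at least $\varepsilon/B$. Take $q$ from Lemma~\ref{lem:rep} and put $L=\lceil(B/\varepsilon)^q\rceil$. Then $\cC=\cH^{(L)}$ satisfies $\SC^*(\cC)>k$.

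Finally, $\cC$ has $O(ML^k)$ concepts and $O((M+kN)L)$ points, and it can be written down in the stated time. \qed

\section{Conclusion and Open Questions}

We have shown that the sample compression size of an explicitly given class is provably intractable. The reduction also suggests that exhaustive search over all schemes, which takes time $2^{n^{O(k)}}$, is close to optimal. If some language in $\NTIME(2^\ell)$ requires deterministic time $2^{2^{\Omega(\ell)}}$, then the proof of Theorem~\ref{thm:main} shows that $k$-SC requires time $2^{n^{\Omega(k)}}$ for all large $k$.

Our use of Ramsey's theorem makes the dependence on $k$ very poor. When $k$ is part of the input, we therefore claim only a super-polynomial bound. Does computing $\SC$ unconditionally require time $n^{\Omega(\log n)}$, the bound known for RTD under ETH~\cite{Man23}?

The schemes in our completeness proof use labels, output hypotheses outside the class, and are not stable under deleting examples that were not kept. The complexity of unlabeled, proper and stable compression remains open, as does that of $1$-SC.

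Finally, Theorem~\ref{thm:np} shows that approximating $\SC$ within any factor below $3/2$ is NP-hard. If $\SC$ is always within a constant factor of the VC dimension, as conjectured, then some constant factor can be achieved in time $n^{O(\log n)}$. NP-hardness for every constant factor would thus refute the conjecture, unless NP has quasi-polynomial-time algorithms.

\begin{thebibliography}{ALMM19}

\bibitem[AIK84]{AIK84} A. Adachi, S. Iwata, and T. Kasai. Some combinatorial game problems require $\Omega(n^k)$ time. \emph{J. ACM}, 31(2), 1984.

\bibitem[ALMM19]{ALMM19} N. Alon, R. Livni, M. Malliaris, and S. Moran. Private PAC learning implies finite Littlestone dimension. In \emph{STOC}, 2019.

\bibitem[Ber13]{Ber13} C. Berkholz. Lower bounds for existential pebble games and $k$-consistency tests. \emph{Log. Methods Comput. Sci.}, 9(4), 2013.

\bibitem[BV14]{BV14} E. Ben-Sasson and E. Viola. Short PCPs with projection queries. In \emph{ICALP}, 2014.

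\bibitem[DFSZ14]{DFSZ14} T. Doliwa, G. Fan, H. U. Simon, and S. Zilles. Recursive teaching dimension, VC-dimension and sample compression. \emph{J. Mach. Learn. Res.}, 15, 2014.

\bibitem[Erd64]{Erd64} P. Erd\H{o}s. On extremal problems of graphs and generalized graphs. \emph{Israel J. Math.}, 2, 1964.

\bibitem[FL98]{FL98} M. Frances and A. Litman. Optimal mistake bound learning is hard. \emph{Inf. Comput.}, 144(1), 1998.

\bibitem[FW95]{FW95} S. Floyd and M. Warmuth. Sample compression, learnability, and the Vapnik--Chervonenkis dimension. \emph{Mach. Learn.}, 21, 1995.

\bibitem[HS26]{HS26} S. Hanneke and A. Shaeiri. Refuting the RTD, NCTD, and stable sample compression conjectures. arXiv:2612.23478, 2026.

\bibitem[KSZ19]{KSZ19} D. Kirkpatrick, H. U. Simon, and S. Zilles. Optimal collusion-free teaching. In \emph{ALT}, 2019.

\bibitem[LW86]{LW86} N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.

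\bibitem[Man23]{Man23} P. Manurangsi. A note on hardness of computing recursive teaching dimension. arXiv:2307.09792, 2023.

\bibitem[Man26]{Man26} P. Manurangsi. On the computational complexity of (extended) threshold dimension and (semi-)ladder index. arXiv:2607.28355, 2026.

\bibitem[MR17]{MR17} P. Manurangsi and A. Rubinstein. Inapproximability of VC dimension and Littlestone's dimension. In \emph{COLT}, 2017.

\bibitem[MY16]{MY16} S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. \emph{J. ACM}, 63(3), 2016.

\bibitem[PR79]{PR79} G. L. Peterson and J. H. Reif. Multiple-person alternation. In \emph{FOCS}, 1979.

\bibitem[PY96]{PY96} C. H. Papadimitriou and M. Yannakakis. On limited nondeterminism and the complexity of the V-C dimension. \emph{J. Comput. Syst. Sci.}, 53(2), 1996.

\bibitem[SFM78]{SFM78} J. I. Seiferas, M. J. Fischer, and A. R. Meyer. Separating nondeterministic time complexity classes. \emph{J. ACM}, 25(1), 1978.

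\bibitem[Yao81]{Yao81} A. C. Yao. Should tables be sorted? \emph{J. ACM}, 28(3), 1981.

\bibitem[Zak83]{Zak83} S. \v{Z}\'ak. A Turing machine time hierarchy. \emph{Theor. Comput. Sci.}, 26(3), 1983.

\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:tables}}\label{app:tables}

We use the following special case of the main theorem of~\cite{BV14}. A \emph{projection} is a map in which each output bit is a constant, an input bit, or the negation of an input bit.

\begin{lemma}[\cite{BV14}]\label{lem:pcp}
Let $\cL\in\NTIME(2^\ell)$. Given $\xi$ of length $\ell$, one can compute in time $\poly(\ell)$ projections $p_1,\dots,p_t:\{0,1\}^m\to\{0,1\}^m$ and a 3CNF $\varphi$ on $t$ variables, where $m\le\ell+O(\log\ell)$ and $t\le\poly(\ell)$, with the following properties. Say that $z\in\{0,1\}^m$ \emph{accepts} $\pi:\{0,1\}^m\to\{0,1\}$ if $\varphi(\pi(p_1(z)),\dots,\pi(p_t(z)))$ is true.
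\begin{itemize}
\item If $\xi\in\cL$, then some $\pi$ is accepted by every $z$.
\item If $\xi\notin\cL$, then every $\pi$ is accepted by at most half of all $z$.
\end{itemize}
\end{lemma}

We first show that normality comes almost for free. In the next lemma, a variable of the given system may appear several times in one gate.

\begin{lemma}\label{lem:normal}
A system with $M\ge2$ constraints can be turned in polynomial time into a normal system with $O(M)$ constraints and the same addresses. Satisfiable systems stay satisfiable, and $\varepsilon$-unsatisfiable systems become $\Omega(\varepsilon/\log M)$-unsatisfiable.
\end{lemma}

\begin{proof}
We begin with an equality gadget. Take the variables $\mathbb Z_{23}\times\{0,1,2,3\}$. Those with second coordinate $0$ or $1$ are row variables, and the others are column variables. For each $\lambda,\mu\in\mathbb Z_{23}$, form a gate without condition on the four variables $(\lambda+\mu i,i)$. Two variables share at most one gate, and each variable is in $23$ gates.

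With independent random signs, the expected number of solutions at a single address is $2^{92}(7/8)^{529}<1$. Fix signs with no solution, pass to a minimal unsatisfiable set of gates, and delete one gate. The remaining gates are satisfiable, and every solution makes the four signed values of the deleted gate equal. By negating variables, we may assume that its signs are all $+1$. Solutions are closed under global negation. So the gadget forces any two variables of the deleted gate to be equal, and it allows both common values. Each of these two \emph{terminals} may be a row or a column variable, as we wish.

Now replace each variable of the given system by a balanced binary tree of copies, with one leaf for each occurrence. Place each constraint on its own leaves. Make two leaves of each gate row variables and the other two column variables, and classify the remaining copies arbitrarily. Along each tree edge, put a new copy of the gadget whose terminals are the two endpoints. Discard unused variables. Each variable is now in at most $3\cdot23+1=\Delta$ constraints. Two gadgets, or a gadget and an original gate, share at most one variable, so the system is normal.

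A solution of the old system extends to the new one: copy the tables, and solve the gadgets at each address separately. Conversely, given an assignment of the new system, read the old tables from the roots. Associate with each old check its new version, together with the checks of the gadgets on the paths from its leaves to the roots, at the one or two addresses involved. These are $O(\log M)$ checks. If they all hold, then so does the old check. Choosing one of them uniformly gives the required distribution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tables}]
By Lemma~\ref{lem:normal}, we need not ensure normality. Introduce a reference variable $o$, and regard $w$ as true at $a$ if $\sigma_w(a)\ne\sigma_o(a)$. A clause with at most three literals is then expressed by the gate on $o$ and its literals, repeated if necessary. Negated variables receive the sign $-1$.

For 3SAT, take $N=2$ and one gate without condition for each clause. If the formula is unsatisfiable, every assignment violates one of the gates at the all-zero address. This proves the last statement of the theorem.

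Now let $\cL\in\NTIME(2^\ell)$, and apply Lemma~\ref{lem:pcp}. Let each letter have $\lceil m/\lfloor r/2\rfloor\rceil$ bits, so that $N=2^{O(\ell/r)}\poly(\ell)$. The first $\lfloor r/2\rfloor$ letters of an address encode $z\in\{0,1\}^m$, and the others encode $y\in\{0,1\}^m$. Surplus bits are ignored. We write $(z,y)$ for the address whose surplus bits are zero.

Besides $o$, we use variables $v_0,v_1,\dots,v_t$, one variable for each bit of $z$ and $y$, and auxiliary variables. There are three groups of constraints.
\begin{enumerate}
\item For each bit stored in letter $i$ and each $\alpha\in\Sigma$, a unit clause with condition $(i,\alpha)$ sets the variable of that bit to its value in $\alpha$.
\item Gates without conditions express a 3CNF of size $\poly(\ell)$. It can be satisfied by a choice of its auxiliary variables exactly when
\[
\varphi(v_1,\dots,v_t)\ \wedge\ \bigwedge_{s\in[t]}\bigl(y=p_s(z)\ \Rightarrow\ v_s=v_0\bigr),
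\]
where $z$ and $y$ are read from the bit variables.
\item For each letter $\alpha\ne0$, we add the links $(o,i,\alpha,0)$ for all $i$, the links $(v_0,i,\alpha,0)$ for the positions $i$ that encode $z$, and the links $(v_s,i,\alpha,0)$ for $s\in[t]$ and the positions $i$ that encode $y$.
\end{enumerate}
There are $N\cdot\poly(\ell)$ constraints, and only $\poly(\ell)$ of them apply at any one address.

Suppose that $\xi\in\cL$, and let $\pi$ be accepted by every $z$. Set $\sigma_o=1$ everywhere. At an address encoding $z$ and $y$, give $v_0$ the truth value $\pi(y)$ and give $v_s$ the truth value $\pi(p_s(z))$. Set the bit variables and the auxiliary variables accordingly. All checks hold.

Suppose that $\xi\notin\cL$. For $z\in\{0,1\}^m$, let $\mathcal B_z$ consist of the following $\poly(\ell)$ checks:
\begin{itemize}
\item all gate checks at the addresses $(z,0)$ and $(z,p_s(z))$ for $s\in[t]$;
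\item the link checks that lead, by setting one letter to zero at a time, from each of these addresses to $(0,0)$ for $o$, from $(z,p_s(z))$ to $(0,p_s(z))$ for $v_0$, and from $(z,p_s(z))$ to $(z,0)$ for $v_s$.
\end{itemize}
Given any assignment $\sigma$, let $\pi(y)=1$ exactly when $\sigma_{v_0}(0,y)\ne\sigma_o(0,0)$. If all checks in $\mathcal B_z$ hold, then $\sigma_o(z,0)=\sigma_o(0,0)$, and for each $s\in[t]$,
\[
\sigma_{v_s}(z,0)=\sigma_{v_s}(z,p_s(z))=\sigma_{v_0}(z,p_s(z))=\sigma_{v_0}(0,p_s(z)).
\]
So $v_s$ has the truth value $\pi(p_s(z))$ at $(z,0)$. Since $\varphi(v_1,\dots,v_t)$ holds at that address, $z$ accepts $\pi$.

For at least half of all $z$, some check in $\mathcal B_z$ is therefore violated. Choosing $z$ uniformly and then a uniform member of $\mathcal B_z$ shows that the system is $1/\poly(\ell)$-unsatisfiable.
\end{proof}

\end{document}
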